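# RANDOM ALTERNATING BASIS PIVOTS MIX RAPIDLY ON REGULAR ASSIGNMENT PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The alternating basis algorithm of Barr, Glover and Klingman confines the simplex method to a subset $Q$ of the bases of an assignment problem. We ask how well its pivots connect $Q$, and whether a smaller subset would serve. For every $n\times n$ problem whose graph is connected and regular, pivoting on uniformly random arcs has relaxation time at most $18n^3$. The order $n^3$ is attained in degree three. For the same problems, $Q$ is a smallest family containing an optimal basis for every cost vector.

Both conclusions can fail by exponential factors on irregular graphs of maximum degree four. Both have weighted forms on every connected graph in which each arc belongs to an assignment. On these graphs, with doubly stochastic weights, redrawing the zero-flow basic arcs before each pivot gives a walk on assignments whose relaxation time is exactly $n$.

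## 1. INTRODUCTION

Work on the alternating basis (AB) algorithm [2], and on Cunningham's closely related method [5], has concentrated on the number of pivots needed for a given cost vector (see, e.g., [14]). Less attention has gone to the set $Q$ of alternating path (AP) bases in which the algorithm moves. The AB leaving rule applies to any entering arc and never consults the costs, so it turns $Q$ into a graph determined by the network and its root. Does this graph have bottlenecks? And is all of $Q$ needed?

This paper answers both questions for regular networks, however sparse. Throughout, the network is connected and each arc belongs to some assignment. The results are as follows.

1. On a regular network, AB pivots on uniformly random arcs have the uniform stationary distribution on $Q$ and relaxation time at most $18n^3$. Some networks of degree three have relaxation time at least $(n^3-n)/192$.
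2. On a regular network, no family of bases smaller than $Q$ contains an optimal basis for every cost vector.
3. Both statements can fail exponentially when the degrees lie between two and four. Weighted versions hold without regularity, with a polynomial relaxation time for suitable doubly stochastic weights.
4. For any positive doubly stochastic arc weights, redrawing the zero-flow basic arcs before each pivot gives relaxation time exactly $n$. In this sense degeneracy accounts for all dependence on the network.

Rapid mixing of basis exchanges is known for a single matroid [1] and for transportation polytopes with a bounded number of sources [4]. Neither result applies here: AP bases are common bases of two matroids, and the number of origins is unbounded. The algorithm of [10] samples assignments almost uniformly, using auxiliary weights learned by annealing. Our walk on a regular network needs no weights, but it is uniform on bases and generally not on assignments.

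Several of our tools come from earlier work. The perturbation describing $Q$ is classical [5, 14]. Volumes of normal cones were used to study pivoting in [3, 6], and the decomposition of a polar volume by vertices is standard [8]. Its counterpart at a single assignment is the triangulation by arborescences of an Eulerian digraph in [16]. The weighted distribution on assignments used below, together with its marginals, was found by Niazadeh, Paes Leme and Schneider [13], who sample it by rejection.

The closest precedent for our method is Izmestiev's spectral theorem for polytopes [9], which Narayanan, Shah and Srivastava [12] use to obtain Markov chains whose rates involve volumes of polar faces. Our Lemma is an explicit form of this theorem, for which we give a short direct proof. We show that on AP bases the geometric rates reduce to arc weights and subtree sizes, and that they control the unweighted, degenerate AB walk with the best possible exponent.

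## 2. BACKGROUND MATERIAL

An $n\times n$ assignment problem, $n\ge2$, is given by a bipartite graph with $n$ origins, $n$ destinations and a set $A$ of $m$ arcs. It asks to

$$\text{minimize } c\cdot x\quad\text{subject to}\quad \sum_{e\text{ at }u}x_e=1\ \text{ for every node }u,\qquad x\ge0.$$

We identify an assignment with its incidence vector. A *balanced weighting* is a feasible vector $w$ that is positive on every arc. One exists exactly when every arc belongs to an assignment. We assume that the graph is connected and fix a balanced weighting $w$. Connectivity implies $0<w_e<1$. On a $d$-regular graph we always take $w_e=1/d$. For a set $S$ of arcs, write $w^S=\prod_{e\in S}w_e$.

A basis is a spanning tree $B$, and has $\delta=m-2n+1$ nonbasic arcs. It determines node potentials with $R_i+K_j=c_{ij}$ on its arcs, and reduced costs $s_{ij}=c_{ij}-R_i-K_j$ on the others. If $u$ and $v$ have the same sum at every node, then

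$$c\cdot(u-v)=\sum_{e\notin B}s_e(u_e-v_e).\tag{1}$$

A feasible basis is *optimal* if $s\ge0$. A family of feasible bases is *sufficient* if it contains an optimal basis for every $c$.

Let $V$ be the space of cost vectors modulo vectors of the form $(R_i+K_j)$. The $\delta$ reduced costs of any basis are linear coordinates on $V$. They are integral exactly when the class contains an integral cost vector. Hence the change of coordinates between two bases has determinant $\pm1$, and all bases define the same Lebesgue measure on $V$. Let $C_B\subset V$ be the cone on which the reduced costs of $B$ are nonnegative.

For a finite Markov chain $P$, reversible with respect to $\pi$, put

$$\mathcal D(f)=\tfrac12\sum_{u,v}\pi(u)P(u,v)\,(f(u)-f(v))^2 .$$

The *relaxation time* $\tau$ is the least constant such that $\operatorname{Var}_\pi f\le\tau\mathcal D(f)$ for all $f$. It equals $1/(1-\lambda_2)$, where $\lambda_2$ is the second largest eigenvalue. From any start, the lazy chain $(I+P)/2$ is within $\varepsilon$ of $\pi$ in total variation after

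$$\left\lceil 2\tau\ln\frac1{\varepsilon\min\pi}\right\rceil\tag{2}$$

steps [11, Chapter 12].

We also use Prékopa's theorem [15]: if $F(t,c)$ is jointly log-concave, then $\int F(t,c)\,dc$ is log-concave in $t$.

## 3. RANDOM ALTERNATING BASIS WALK: DEFINITION AND PROPERTIES

**Definition** [2]: Fix an origin $r$ as root. Basic arcs with flow one and zero are called *1-links* and *0-links*. A feasible basis, hung from $r$, is an *AP basis* if every 1-link has its origin above its destination and every 0-link has its destination above its origin. The set of AP bases is $Q$, and $M(B)$ is the assignment of $B$.

For a nonbasic arc $e=(i,j)$, the *AB exchange* adds $e$ and drops the other arc $e'$ at origin $i$ on the resulting cycle. Call the new tree $B^e$. The exchange is degenerate if $e'$ is a 0-link. Let $z^{B,e}$ be the vector that alternates between $+1$ and $-1$ around the cycle, with $+1$ on $e$, and vanishes elsewhere.

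**Remark 1:** A spanning tree belongs to $Q$ exactly when $r$ has degree one and every other origin has degree two. The members of $Q$ that differ from $B\in Q$ by one arc are exactly the trees $B^e$. Moreover, $(B^e)^{e'}=B$ and $z^{B^e,e'}=-z^{B,e}$.

**Proof:** The degree condition says that each origin has one child. Each destination has one parent, so this holds exactly when the links from origins to their children form an assignment. A single exchange preserves the origin degrees exactly when its two arcs share an origin. Finally, $e$ and $e'$ are consecutive arcs of the same cycle. ∎

For $0<\sigma<1/2$, let $P_\sigma$ be the transportation problem on the same graph in which $r$ supplies $1-\sigma$, the other origins supply $1$, and each destination demands $1-\sigma/n$. Let $v_B$ be its basic solution for $B$.

**Remark 2:** The feasible bases of $P_\sigma$ are exactly the AP bases, and all their basic flows are positive. The step length

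$$\theta(B,e)=v_{B^e}(e)=v_B(e')$$

is the same for an exchange and its reverse. It is at least $\sigma/n$, and is at least $1-\sigma$ if $e'$ is a 1-link.

**Proof:** Take any spanning tree, and a link with $k$ destinations below it. If its lower end is a destination, then $1\le k\le n$ and its flow is an integer minus $k\sigma/n$. If this flow is nonnegative, it exceeds $1/2$. Thus in a feasible tree no origin has two children. There are $n$ destinations, so every origin has exactly one child, and the tree is in $Q$.

Conversely, in an AP basis every link has $k\ge1$. A 1-link carries $1-k\sigma/n$ and a 0-link carries $k\sigma/n$. The two expressions for $\theta$ agree because $v_{B^e}-v_B$ is a multiple of $z^{B,e}$. ∎

Give arc $e$ the length $1/w_e$ in both directions, and let $\rho$ be the mean distance from $r$ to the $n$ destinations. Note that $\rho\ge1$. The next remark moves $w$ into $P_\sigma$ while changing all products of weights only slightly.

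**Remark 3:** For $0<\sigma\le1/(3\rho)$, the problem $P_\sigma$ has a positive feasible vector $y$ with

$$\sum_e |y_e/w_e-1|\le\sigma\rho .$$

For any two arc sets $S$ and $T$, this vector satisfies

$$\frac{y^S}{w^S}\le\frac32\cdot\frac{y^T}{w^T}.\tag{3}$$

**Proof:** For each destination $j$, choose a shortest path from $r$ to $j$. Let $z_j$ alternate between $+1$ and $-1$ along it, starting with $+1$. The node sums of $z_j$ are one at $r$ and $j$, and zero elsewhere. Therefore

$$y=w-\frac\sigma n\sum_jz_j$$

has the node sums required by $P_\sigma$. Write $y_e=w_e(1+\epsilon_e)$. Then $\sum|\epsilon_e|\le\sigma\rho\le1/3$, so $y>0$. The quotient of $y^S/w^S$ by $y^T/w^T$ is at most

$$\prod_e(1-|\epsilon_e|)^{-1}\le\Big(1-\sum_e|\epsilon_e|\Big)^{-1}\le\frac32.\qquad∎$$

**Remark 4:** The cones $C_B$, $B\in Q$, cover $V$ and have disjoint interiors. In particular, $Q$ is sufficient.

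**Proof:** For small $\sigma$, the problem $P_\sigma$ is feasible and bounded. It has an optimal basis for every cost vector, and this basis lies in $Q$. In the interior of $C_B$, equation (1) shows that $v_B$ is the unique optimum of $P_\sigma$. Its support is $B$, so no other cone of the family has the same interior point. ∎

These remarks settle the question of size. Define the convex set

$$H=\{c\in V:\ c\cdot(w-M)\le1\text{ for every assignment }M\}.$$

**Theorem 1:** Let the graph be connected, with balanced weighting $w$. Every sufficient family $Q'$ satisfies

$$\sum_{B\in Q'}w^B\ \ge\ \sum_{B\in Q}w^B=\delta!\,w^A\operatorname{vol}H .$$

Equality holds exactly when almost every cost vector has only one optimal basis in $Q'$. If the graph is $d$-regular, then for every root $Q$ is a sufficient family of minimum cardinality, and

$$|Q|=\delta!\,d^{-\delta}\operatorname{vol}H.$$

**Proof:** Let $B$ be any feasible basis. Its assignment is optimal throughout $C_B$, so (1) gives

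$$H\cap C_B=\Big\{s\ge0:\ \sum_{e\notin B}w_es_e\le1\Big\}.$$

This simplex has volume $w^B/(\delta!\,w^A)$. The simplices of a sufficient family cover $H$. Their volumes sum to $\operatorname{vol}H$ exactly when their overlaps have measure zero, or equivalently when the overlaps of their cones do. By Remark 4 this holds for $Q$. On a regular graph every basis has weight $d^{-(2n-1)}$. ∎

### Random Alternating Basis Walk

Start from any AP basis and repeat the following steps.

1. Draw an arc $e$ with probability $w_e/n$. On a regular graph this is a uniformly random arc.
2. If $e$ is nonbasic, replace $B$ by $B^e$. Otherwise keep $B$.

For a positive vector $u$, let $\pi_u$ be the distribution on $Q$ proportional to $u^B$. Since

$$u^Bu_e=u^{B\cup B^e}=u^{B^e}u_{e'},\tag{4}$$

the walk is reversible with respect to $\pi_w$. On a regular graph this distribution is uniform. To bound the relaxation time, we first consider exchanges weighted by the reciprocals of their step lengths.

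**Lemma:** Let $0<\sigma<1/2$, and let $y$ be a positive feasible vector of $P_\sigma$. Every function $f$ on $Q$ satisfies

$$\operatorname{Var}_{\pi_y}f\le\frac12\sum_{B\in Q}\pi_y(B)\sum_{e\notin B}\frac{y_e}{\theta(B,e)}\big(f(B)-f(B^e)\big)^2.\tag{5}$$

**Proof:** Assume that $f$ has mean zero, and let $D$ denote the right side of (5). Define the linear functions $\ell_B(c)=c\cdot(y-v_B)$ on $V$, and put

$$\Phi(t)=\int_V\exp\Big(\min_{B\in Q}\,[\,tf(B)-\ell_B(c)\,]\Big)\,dc .$$

The exponent is concave in $(t,c)$. Prékopa's theorem therefore gives

$$\Phi(t)\Phi(-t)\le\Phi(0)^2.\tag{6}$$

We estimate $\Phi$ cone by cone, using Remark 4. In the coordinates of $B$, equation (1) gives

$$\ell_B=\sum_{e\notin B}y_es_e,\qquad \ell_B-\ell_{B'}=\sum_{e\in B'\setminus B}v_{B'}(e)\,s_e .$$

On $C_B$ the exponent thus equals $tf(B)-\ell_B-\max_{B'}L_{B,B'}$, where

$$L_{B,B'}=\Big[\,t\big(f(B)-f(B')\big)-\sum_{e\in B'\setminus B}v_{B'}(e)\,s_e\Big]_+$$

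and $a_+=\max(a,0)$.

At $t=0$ all these terms vanish, and the integral over $C_B$ is $y^B/y^A$. Let $\mathbb E_B$ denote expectation when the $s_e$, $e\notin B$, are independent exponential variables with rates $y_e$. Then

$$\frac{\Phi(t)}{\Phi(0)}=\sum_B\pi_y(B)e^{tf(B)}\,\mathbb E_B\,e^{-\max_{B'}L_{B,B'}}
\ \ge\ \sum_B\pi_y(B)e^{tf(B)}\Big(1-\sum_{B'\ne B}\mathbb E_BL_{B,B'}\Big).$$

Now let $t\to0$ with all other data fixed. Suppose that $B'$ has at least two arcs outside $B$. Their flows in $v_{B'}$ are positive by Remark 2. Hence $L_{B,B'}$ is $O(|t|)$, and it vanishes unless two of the independent variables are both $O(|t|)$. Its expectation is $O(|t|^3)$.

Otherwise $B'=B^e$ for some $e$, by Remark 1. The density of $s_e$ is at most $y_e$, so

$$\mathbb E_BL_{B,B^e}\le\frac{y_e}{2\theta(B,e)}\big[t\big(f(B)-f(B^e)\big)\big]_+^2 .$$

By (4) and Remark 2, the quantity $\pi_y(B)y_e/\theta(B,e)$ is the same for an exchange and its reverse. These bounds, multiplied by $\pi_y(B)$ and summed over $B$ and $e$, therefore total $t^2D/2$ for either sign of $t$. Expanding $e^{tf(B)}$ gives

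$$\frac{\Phi(t)}{\Phi(0)}\ge1+\frac{t^2}{2}\big(\operatorname{Var}_{\pi_y}f-D\big)-O(|t|^3).$$

If the variance exceeded $D$, both $\Phi(t)$ and $\Phi(-t)$ would exceed $\Phi(0)$ for small $t\ne0$. This contradicts (6). ∎

We can now prove the principal result.

**Theorem 2:** On a connected graph with balanced weighting $w$, the random AB walk has relaxation time at most $\frac92n^2\rho$. On a connected regular graph, the walk with uniformly random entering arcs has relaxation time at most $18n^3$.

**Proof:** For a positive vector $u$, put

$$N_u=\min_a\sum_{B\in Q}u^B(f(B)-a)^2,\qquad E_u=\sum_{\{B,B'\}}u^{B\cup B'}(f(B)-f(B'))^2,$$

where the second sum is over unordered pairs related by an exchange. Take $\sigma=1/(3\rho)$ and the vector $y$ of Remark 3. Since $\theta\ge\sigma/n$, the Lemma gives $N_y\le3n\rho E_y$.

Let $\kappa=\min_Sy^S/w^S$. By (3), every ratio $y^S/w^S$ lies between $\kappa$ and $\frac32\kappa$. Thus

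$$N_w\le\frac{N_y}{\kappa}\le\frac{3n\rho E_y}{\kappa}\le\frac92n\rho E_w .$$

With $Z=\sum_{B\in Q}w^B$, we have $\operatorname{Var}_{\pi_w}f=N_w/Z$ and $\mathcal D(f)=E_w/(nZ)$. This proves the first bound.

Now let the graph be $d$-regular, and consider a shortest path with $k$ arcs. In a bipartite graph, any node is adjacent to at most two nodes of a shortest path. Counting these adjacencies gives $d(k+1)\le4n$. Each arc has length $d$, so $\rho<4n$. ∎

The factor $n\rho$ in this proof comes from the short steps made by degenerate exchanges. It disappears if the 0-links are redrawn.

**Definition:** One step of the *refreshed walk* starts at an assignment $M$, draws $B$ from $\pi_w$ conditioned on $M(B)=M$, makes one step of the random AB walk, and returns the resulting assignment.

Every assignment is the unique optimum for some cost vector, so it has an AP basis by Remark 4. The refreshed walk is therefore defined on all assignments.

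**Theorem 3:** On every connected graph and for every balanced weighting $w$, the refreshed walk has relaxation time exactly $n$. Its stationary assignment has mean $w$.

**Proof:** Sum the detailed balance equations of the AB walk over the bases of two given assignments. This shows that the refreshed walk is reversible with respect to the distribution of $M(B)$ under $\pi_w$. It also shows that a function $g$ on assignments has the same variance and the same value of $\mathcal D$ as $f(B)=g(M(B))$ has for the AB walk.

Apply the Lemma to this $f$, with $y$ from Remark 3. Degenerate exchanges contribute nothing, and the others have $\theta\ge1-\sigma$. As $\sigma\to0$ we have $y\to w$, and (5) yields $\operatorname{Var}g\le n\mathcal D(g)$. Hence $\tau\le n$.

For the reverse inequality, observe that

$$w-M(B)=\sum_{e\notin B}w_ez^{B,e},$$

because both sides have zero node sums and agree outside the tree. Multiply by $\pi_w(B)$ and sum over the bases with $M(B)=M$. By (4) and Remark 1, each degenerate exchange cancels its reverse. For a nondegenerate exchange, $z^{B,e}=M(B^e)-M$. The next assignment $M'$ therefore satisfies

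$$\mathbb E[\,M'-M\mid M\,]=\frac{w-M}{n}.\tag{7}$$

Each coordinate of $M-w$ is thus a nonzero eigenfunction with eigenvalue $1-1/n$. It follows that $\tau\ge n$, and that these coordinates have stationary mean zero. ∎

## 4. COMPUTATIONAL CONSIDERATIONS

The theorems have the following computational consequences.

a) *Sampling.* On a connected $d$-regular graph, Remark 1 gives $|Q|\le d^{2n}$. By (2), the lazy walk is within $\varepsilon$ of uniform after $O\big(n^3(n\log d+\log(1/\varepsilon))\big)$ steps. Its state is just the basis tree. The perturbation and the volumes occur only in the analysis.

b) *Counting.* On a connected regular graph, $|Q|$ has a fully polynomial randomized approximation scheme. By [7], such a scheme exists for the volume of a convex body given by a membership test and by inscribed and circumscribed balls. Membership in $H$ is tested by solving one assignment problem.

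For the balls, use the coordinates $s$ of a fixed basis. By (1), $H$ contains $\{\|s\|_1\le1\}$. The nonzero vertices of the simplices in Theorem 1 are the classes of the vectors with cost $d$ on one arc and zero elsewhere. Their reduced costs lie in $\{0,\pm d\}$, so $H\subset\{\|s\|_\infty\le d\}$. Theorem 1 converts the volume into $|Q|$.

c) *Irregular networks.* Choose one assignment through each arc, and let $w$ be the average of these $m$ assignments. Then $w_e\ge1/m$ and $\rho\le2nm$. The weighted walk has relaxation time at most $9n^3m$.

d) *Refreshing.* Once the 1-links are contracted, the 0-links form a spanning arborescence with a product weight. It can be drawn in polynomial time, for rational $w$, by the matrix-tree theorem. Theorem 3 thus gives an efficiently implementable walk on assignments with prescribed marginals and a known spectral gap.

e) *Unknown weights.* In the setting of [13], $w$ is available only through coins that show heads with probabilities $w_e$. Choose an arc uniformly, toss its coin, and pivot on heads if the arc is nonbasic. This is the AB walk slowed by the factor $m/n$.

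If all $w_e\ge\alpha$, then $\rho\le2n/\alpha$. Also $Z\le1$ by Remark 1, since the weights at each origin sum to one, so $\min\pi_w\ge\alpha^{2n}$. A number of tosses polynomial in $n$, $1/\alpha$ and $\log(1/\varepsilon)$ therefore samples the distribution of [13] to within $\varepsilon$. The sampler of [13] is exact, whereas this one is approximate.

## 5. COMPARISON WITH LOWER BOUNDS

### 5.1 Bases of a Cyclic Band

Both examples come from one network. Number the origins and destinations modulo $N\ge3$, join origin $t$ to destinations $t-1,t,t+1$, and take origin $0$ as root.

The root may use any of its three arcs. Each other origin $t$ connects two destinations, which we record by a letter:

$$\mathsf L=\{t-1,t\},\qquad \mathsf X=\{t-1,t+1\},\qquad \mathsf R=\{t,t+1\}.$$

This gives a word with positions $1,\dots,N-1$, and an exchange alters at most one letter. Let $p$ be the position of the last $\mathsf L$, or $0$ if there is none. Let $q$ be the position of the first $\mathsf R$, or $N$ if there is none.

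**Remark 5:** A word describes an AP basis exactly when $q-p$ is positive and odd.

**Proof:** Split destination $0$ into two nodes, $0$ and $N$. The chosen pairs must form a forest on $\{0,\dots,N\}$ with two components, separating $0$ from $N$.

Read the word from the left. After $t$ letters with no $\mathsf R$, the nodes $0,\dots,t+1$ form two components, one containing $t$ and the other $t+1$. Node $0$ lies with $t$ exactly when the final run of $\mathsf X$'s has even length. This follows by induction: an $\mathsf L$ merges the two components and leaves the new node alone, while an $\mathsf X$ interchanges their roles.

A first $\mathsf R$ at position $t+1$ closes off the component of $t$, which must therefore contain $0$. From then on the last two nodes are connected. A later $\mathsf L$ creates a cycle, while an $\mathsf X$ or $\mathsf R$ attaches the next node. If no $\mathsf R$ occurs, node $0$ must lie with $N-1$. In either case, the condition is that every $\mathsf L$ precedes every $\mathsf R$ and that $q-p-1$ is even. ∎

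### 5.2 Regular Networks

**Theorem 4:** For every $n\ge3$, there is a connected 3-regular $n\times n$ problem on which the walk with uniformly random entering arcs has relaxation time at least $(n^3-n)/192$.

**Proof:** Use the band with $N=n$ and the function $f=p$. For given admissible $p$ and $q$, the letters before $p$ are chosen freely from $\{\mathsf L,\mathsf X\}$, and those after $q$ from $\{\mathsf X,\mathsf R\}$. The number of words therefore lies between $2^{n-(q-p)-2}$ and $2^{n-(q-p)}$.

Consequently each value $p\in\{0,\dots,n-1\}$ occurs in between $2^{n-3}$ and $2^n$ words, and has probability at least $1/(8n)$. Comparison with the uniform distribution on these values gives

$$\operatorname{Var}f\ge\frac18\cdot\frac{n^2-1}{12}.$$

A step can decrease $p$ only by drawing the single nonbasic arc at origin $p$, which has probability $1/(3n)$. The decrease is the distance $g$ to the preceding $\mathsf L$, or to position $0$. Given $p$, the earlier letters are independent and fair, so $\Pr(g>k)\le2^{-k}$ and

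$$\mathbb E g^2\le\sum_{k\ge0}(2k+1)2^{-k}=6.$$

By reversibility, $\mathcal D(f)$ is the expected square of the decrease in one step. Thus $\mathcal D(f)\le2/n$, and the bound follows. ∎

### 5.3 Irregular Networks

**Theorem 5:** For every $k\ge1$, there is a connected problem with $n=4k+3$, all degrees between two and four, and every arc in an assignment, with the following properties.

a) For one root, the walk with uniformly random entering arcs has relaxation time at least $\frac14(4/3)^k$.

b) For another root, $|Q|$ exceeds the size of a smallest sufficient family by a factor of at least $(4/3)^k/(8k+12)$.

**Proof:** To *double* an arc $(i,j)$, keep it and add a new origin $i'$, a new destination $j'$, and the arcs $(i,j')$, $(i',j')$, $(i',j)$. Start with the band for $N=2k+3$. Double $(t,t+1)$ for $1\le t\le k$, and double $(t,t-1)$ for $k+3\le t\le2k+2$.

No old node gains more than one arc. Every assignment of the band extends by the arcs $(i',j')$. If it uses $(i,j)$, it can be rerouted through $(i,j')$ and $(i',j)$. Thus every arc belongs to an assignment.

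An AP basis rooted at an old origin contains both arcs at each $i'$. Contracting them leaves two parallel copies of $(i,j)$, of which a tree uses at most one. Remark 5 therefore still applies, with the following multiplicities for the letters.

| Origins | $\mathsf L$ | $\mathsf X$ | $\mathsf R$ | $\mathsf L$ or $\mathsf X$ | $\mathsf X$ or $\mathsf R$ |
|---|---|---|---|---|---|
| First group: $1,\dots,k$ | 1 | 2 | 2 | 3 | 4 |
| $0,\ k+1,\ k+2$ | 1 | 1 | 1 | 2 | 2 |
| Second group: $k+3,\dots,2k+2$ | 2 | 2 | 1 | 4 | 3 |

All counts below omit the common factor three for the arc at the root.

For a), take root $0$. The walk is symmetric by Remark 1, so it is reversible with respect to the uniform distribution. Let $S$ be the set of bases with $p\le k+1$. It contains the $2\cdot12^k$ bases with $q=1$. Its complement contains the $2\cdot12^k$ bases with $p=N-1$.

An exchange leaving $S$ creates an $\mathsf L$ after position $k+1$. The basis before the exchange therefore has no $\mathsf R$ among its first $k+1$ letters and no $\mathsf L$ among the rest. There are at most $4\cdot9^k$ such bases. For the indicator $f$ of $S$, the variance is at least half the probability of the smaller side, and $\mathcal D(f)$ is at most the probability of these bases. Hence

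$$\tau\ge\frac{12^k}{4\cdot9^k}.$$

For b), first bound the size of $Q$ with root $0$. For each value of $p$, either the first group lies entirely at or before $p$, or the second lies entirely after $p$. At most $4\cdot12^k$ bases have that value. This sufficient family thus has at most $4(2k+3)12^k$ members.

Now take root $k+1$. The origins are read in the order $k+2$, second group, $0$, first group. Give origin $0$ the letter $\mathsf L$ and origin $1$ the letter $\mathsf R$. Choose the earlier letters from $\{\mathsf L,\mathsf X\}$ and the later ones from $\{\mathsf X,\mathsf R\}$. By Remark 5 this yields $2\cdot4^k\cdot2\cdot4^{k-1}=16^k$ bases. Dividing the two counts proves b). ∎
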